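# What the penalized weighted deviance selects in longitudinal generalized linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smooth-threshold generalized estimating equations (SGEE) have the oracle property along suitable deterministic tuning sequences, but in practice they are tuned by a penalized weighted deviance. We find the limit of the tuned estimator. We assume fixed dimension, a monotone estimating function, nonzero effects of distinct sizes, an unthresholded intercept, and one working correlation for all candidates. Apart from boundary cases, we give necessary and sufficient conditions for the oracle property. It can fail even when the mean, variance and correlation are all correct. In logistic models with subject-level covariates and a common correlation matrix, the outcome is governed by the design effect $D$. With Pearson residuals and $D>1$, the estimator is inconsistent for every nonzero signal. With deviance residuals and a search over the knots of the solution path, the oracle property holds in every one-way layout if and only if $D\le(4\log2-1)/(2\log2-1)=4.588\ldots$. Above this value a real treatment effect can be deleted with probability tending to one, whatever the size of the penalty. Freezing the variances in the criterion restores the oracle property.

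**Keywords:** Design effect; Generalized estimating equations; Longitudinal data; Oracle property; Tuning parameter selection; Weighted deviance

## 1. Introduction

Marginal generalized linear models describe repeated non-Gaussian responses without specifying their joint law. They are usually fitted by the generalized estimating equations (GEE) of Liang and Zeger (1986). Let $Y_i=(y_{i1},\dots,y_{im})^T$ and $X_i=(x_{i1},\dots,x_{im})^T$ be the responses and covariates of subject $i$, and suppose that

$$E(y_{it}\mid X_i)=g(x_{it}^T\beta^*),\qquad i=1,\dots,n,\quad t=1,\dots,m. \tag{1.1}$$

Variable selection in (1.1) needs a substitute for the likelihood. Pan (2001) used the quasi-likelihood under independence, and Wang and Qu (2009) used the quadratic inference function. Fu (2003) introduced the *weighted deviance*, a quadratic form of the residuals in the inverse working correlation. Inatsu and Imori (2018) derived a criterion from the normalized prediction error. Wu et al. (2023) proved selection consistency in growing dimension for a criterion based on a different residual quadratic form.

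Ueki (2009) introduced smooth-threshold estimating equations, together with a consistent BIC-type criterion for his setting. Li et al. (2013) adapted these equations to (1.1) and established the oracle property for deterministic tuning sequences. For data analysis they minimize the weighted deviance plus $\log n$ times the number of parameters, with either deviance or Pearson residuals. This choice rests on numerical experience. We ask what the resulting procedure estimates.

Under the conditions of Section 3, the answer has three parts. First, the SGEE path converges to a curve that shrinks one coefficient at a time. The tuned estimator approaches the minimizers of the expected weighted deviance on this curve, and these need not include $\beta^*$. When $\beta^*$ does win, an explicit vector decides whether inactive variables are excluded. Second, for binary responses with subject-level covariates, the weighted deviance contains a hidden convex penalty of order $n$, proportional to the design effect minus one. For one-way layouts we find the exact design effect at which this penalty can make a false model beat the true one. Third, we show that a small change to the criterion gives the oracle property, even when the search covers the whole path.

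Several underlying ideas are known. Minimizing a Pearson statistic with parameter-dependent weights generally gives biased equations (Heyde, 1997). For independent binary data that statistic is the exponential loss, which targets half the log-odds (Friedman et al., 2000). Rivers and Vuong (2002) studied root-$n$ comparisons of models by criteria other than those used to fit them. Dæhlen et al. (2026) showed that a tuned Z-estimator converges to the risk minimizer on its population path. Their theory requires smooth dependence on the tuning parameter and excludes a choice among finitely many models, so it does not cover the SGEE. We know of no earlier result giving the limit of the tuned SGEE or a consistency threshold for Fu's weighted deviance.

Section 2 defines the procedure and Section 3 states the main results. Section 4 treats implementation, Section 5 gives numerical examples, and Section 6 concludes. The proofs are in the Appendix.

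## 2. Methodology

Write $\beta=(\beta_0,\beta_1,\dots,\beta_p)^T$. We never threshold the intercept $\beta_0$. Let $\mu_i(\beta)$ have entries $\mu_{it}=g(x_{it}^T\beta)$ and Jacobian $\dot\mu_i$. Given a variance function $\nu$ and a working correlation $\hat R$, put

$$A_i=\operatorname{diag}\{\nu(\mu_{it})\},\qquad V_i(\beta)=A_i^{1/2}\hat RA_i^{1/2},\qquad U(\beta)=\sum_{i=1}^n\dot\mu_i^TV_i^{-1}(\mu_i-Y_i).$$

An estimated scale may be absorbed into $\hat R$. Let $\tilde\beta$ solve $U=0$. For $\lambda\ge0$ and $\gamma>0$, the SGEE estimator $\hat\beta_{\lambda,\gamma}$ solves

$$(1-\delta_j)U_j(\beta)+\delta_j\beta_j=0,\qquad j=0,\dots,p, \tag{2.1}$$

where $\delta_0=0$ and $\delta_j=\min(1,\lambda/|\tilde\beta_j|^{1+\gamma})$ for $j\ge1$.

Let $r_i(\beta)$ be the vector of deviance or Pearson residuals of subject $i$. The weighted deviance and its penalized version are

$$W(\beta)=\sum_{i=1}^nr_i(\beta)^T\hat R^{-1}r_i(\beta),\qquad \mathrm{PWD}(\lambda,\gamma)=W(\hat\beta_{\lambda,\gamma})+c_n\mathrm{DF}, \tag{2.2}$$

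with $\mathrm{DF}=\#\{j\ge1:\delta_j<1\}$. Li et al. (2013) take $c_n=\log n$. As in the tuning step of their algorithm, $\hat R$ stays fixed while candidates are compared. Section 4.2 discusses the iteration of this step.

The search set matters. Put $\tau=\lambda^{1/(1+\gamma)}$. Let $\tau_1\ge\dots\ge\tau_p$ be the ordered values of $|\tilde\beta_1|,\dots,|\tilde\beta_p|$, and let $\tau_{p+1}=0$. With $\gamma$ ranging over a nonempty compact subset of $(0,\infty)$, we consider two searches.

- The *full search* minimizes (2.2) over all $\tau\ge0$.
- The *knot search* uses only $\tau\in\{\tau_1,\dots,\tau_{p+1}\}$, which gives the least shrunken fit of each model on the path.

Let $\hat\beta$ be the selected estimator, and let $\hat\beta^{\rm or}$ be the GEE estimator in the true submodel. The *oracle property* means that the true submodel is selected with probability tending to one and $\hat\beta-\hat\beta^{\rm or}=o_P(n^{-1/2})$.

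## 3. Asymptotic properties

Let $u(\beta)$ and $w(\beta)$ be the expectations of one summand of $U$ and $W$, with $\hat R$ replaced by its limit $R$. Let $\Sigma$ be the covariance of that summand of $U$ at $\beta^*$. We assume the following, for a closed ball $B$ centred at the origin with $\beta^*$ in its interior.

**(C1)** The subjects are i.i.d., $m$ and $p$ are fixed, $X_i$ is bounded and $E\|Y_i\|^2<\infty$. Also $g\in C^3$, $\nu\in C^2$ and $\nu\circ g>0$. The residuals are $C^2$ in $\beta$. They and their first two derivatives are bounded on $B$ by a variable with finite fourth moment.

**(C2)** $\hat R=R+O_P(n^{-1/2})$, and $R$ and $\Sigma$ are positive definite.

**(C3)** The symmetric part of $\nabla u$ is positive definite on $B$, and $\beta^Tu(\beta)>0$ on $\partial B$. All roots are taken in $B$.

**(C4)** For some $s\ge1$, $|\beta_1^*|>\dots>|\beta_s^*|>0$ and $\beta_j^*=0$ for $j>s$.

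Condition (C3) ensures unique roots. It holds for all large $B$ if $u$ is the gradient of a function $\Lambda$ whose Hessian is everywhere positive definite. Indeed, $\Lambda$ has its minimum at $\beta^*$, so it is coercive, and $\beta^Tu(\beta)\ge\Lambda(\beta)-\Lambda(0)$.

For $1\le k\le s$ and $0\le\omega\le\infty$, define $\beta(k,\omega)$ by

$$u_j(\beta)=0\ \ (j<k),\qquad u_k(\beta)+\omega\beta_k=0,\qquad\beta_j=0\ \ (j>k), \tag{3.1}$$

where $\omega=\infty$ means $\beta_k=0$. Let $\beta^{[k]}$ be the population GEE fit using coordinates $0,\dots,k$. Then (3.1) joins $\beta^{[k]}$ to $\beta^{[k-1]}$, and $\beta^{[s]}=\beta^*$. Put

$$\Gamma_F=\{\beta(k,\omega):1\le k\le s,\ 0\le\omega\le\infty\},\qquad\Gamma_K=\{\beta^{[0]},\dots,\beta^{[s]}\}.$$

Below, $\Gamma$ means $\Gamma_F$ for the full search and $\Gamma_K$ for the knot search.

**Theorem 1** (Limit of the tuned estimator). *Assume (C1)–(C4).*

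(i) *The Hausdorff distance between the set of candidate estimators and $\Gamma$ is $o_P(1)$.*

(ii) *If $0\le c_n=o(n)$, the distance from $\hat\beta$ to $\arg\min_\Gamma w$ is $o_P(1)$.*

(iii) *If $\min_\Gamma w<w(\beta^*)$, there is $\varepsilon>0$ such that $P(\|\hat\beta-\beta^*\|>\varepsilon)\to1$ for every sequence $c_n\ge0$. For the knot search, an active covariate is then omitted with probability tending to one.*

In case (iii) we say that the search *fails for every penalty*.

To describe the remaining cases, let $H=\nabla u(\beta^*)$, which is symmetric and positive definite, and let $\mathcal A_0=\{0,\dots,s\}$. Let $P_S$ be the projection onto the vectors supported on $S$, orthogonal for $\langle x,y\rangle_H=x^THy$. Define

$$\theta=H^{-1}\nabla w(\beta^*),\qquad\kappa=\beta_s^*(P_{\mathcal A_0}\theta)_s. \tag{3.2}$$

A correctly specified likelihood would have $\theta=0$. For Pearson residuals, differentiation gives instead

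$$\nabla w(\beta^*)=-E\sum_{t=1}^m\{R^{-1}\operatorname{Cov}(r_i\mid X_i)\}_{tt}\,\nabla\log\nu(\mu_{it}).$$

Let $Z\sim N(0,H^{-1}\Sigma H^{-1})$. Let $S_l$ consist of $\mathcal A_0$ and the $l$ inactive indices with the largest $|Z_j|$. Finally, let $K(Z)$ be the smallest minimizer of $\langle P_{S_l}\theta,Z\rangle_H$ over $0\le l\le p-s$.

**Theorem 2** (Oracle property). *Assume (C1)–(C4).*

(i) *If $\kappa>0$, the full search fails for every penalty.*

(ii) *Let $c_n\to\infty$ and $c_n=o(\sqrt n)$. Suppose that $\beta^*$ is the only minimizer of $w$ on $\Gamma$, and for the full search suppose also that $\kappa<0$. Then all active covariates are retained with probability tending to one, and the number of inactive covariates retained converges in law to $K(Z)$. The oracle property holds if and only if $\theta_j=0$ for all $j>s$. Otherwise $P\{K(Z)=0\}\le1/2$, with equality when $p=s+1$.*

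(iii) *If $\theta_j\ne0$ for some $j>s$ and $0\le c_n=o(\sqrt n)$, the knot search selects the true model with probability at most $1/2+o(1)$, wherever $w$ is minimized.*

For $c_n=\log n$, these theorems settle the oracle property except when $\beta^*$ ties with another minimizer, or when $\kappa=0$ in the full search. Theorem 4 covers constant variance functions, for which $\kappa=0$.

We now specialize to binary data.

**(B)** The responses are binary, $g(\eta)=1/(1+e^{-\eta})$ and $\nu(\mu)=\mu(1-\mu)$. The subjects are i.i.d., and the covariates are bounded and subject-level: $x_{it}=x_i$, with first entry 1 and $Ex_ix_i^T$ positive definite. The correlation matrix of $Y_i$ given $x_i$ is a fixed positive definite matrix $R_0$. Conditions (C2) and (C4) hold.

In statements about all designs, $R$ and $R_0$ are fixed and $R_0$ is assumed attainable at every success probability. Exchangeable and AR(1) matrices with parameter $0\le\alpha<1$ are attainable in this sense. A *one-way layout* has $p+1$ groups, with logit $\beta_0$ in the control group and $\beta_0+\beta_j$ in group $j$.

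Define the effective cluster size and the design effect by

$$m_e=\mathbf 1^TR^{-1}\mathbf 1,\qquad D=\operatorname{tr}(R^{-1}R_0)/m_e.$$

Working independence gives $D=1$. A correct exchangeable correlation gives $D=1+(m-1)\alpha$.

Let $r(y,\eta)$ be the residual of $y$ at fitted logit $\eta$. Let $d(\eta;\mu)=Er(y,\eta)^2$ for $y\sim\text{Bernoulli}(\mu)$, and let $G(\eta)=\{r(1,\eta)-r(0,\eta)\}^2$. A residual is affine in a binary response, so the residual vector of a subject with true mean $\mu$ has covariance $G(\eta)\nu(\mu)R_0$. Its mean is a multiple of $\mathbf 1$. Hence, with $\mu^*=g(x^T\beta^*)$,

$$w(\beta)=m_e\,E\big\{d(x^T\beta;\mu^*)+(D-1)\,\nu(\mu^*)\,G(x^T\beta)\big\}. \tag{3.3}$$

For Pearson residuals $G(\eta)=2+2\cosh\eta$. For deviance residuals

$$G(\eta)=\Big\{\sqrt{2\log(1+e^{-\eta})}+\sqrt{2\log(1+e^{\eta})}\Big\}^2. \tag{3.4}$$

Both functions are even and strictly convex (Lemma A.2). When $D>1$, the second term of (3.3) therefore acts as a penalty on the fitted logits that does not fade as $n$ grows.

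**Theorem 3** (Sharp thresholds). *Assume (B). In the assertions of the oracle property, let $c_n\to\infty$ and $c_n=o(\sqrt n)$. Put*

$$D^*=\frac{4\log2-1}{2\log2-1}=4.588\ldots.$$

(i) *With Pearson residuals and $D>1$, both searches fail for every penalty, in every design. If $D<1$, the knot search has the oracle property in every one-way layout.*

(ii) *With deviance residuals and $D\le D^*$, the knot search has the oracle property in every one-way layout. If $D>D^*$, there is a nonempty open set of two-arm trials in which it deletes the treatment with probability tending to one, for every $c_n\ge0$.*

(iii) *In every one-way layout, the full search fails for every penalty if the residuals are Pearson residuals, or if they are deviance residuals and $D>1$.*

The positive assertion in (ii) holds for any number of groups, any allocation, and effects of any size. It does not extend to all regression designs.

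**Corollary 1.** *Let $c_n=\log n$. The knot search has the oracle property in all designs satisfying (B) if and only if deviance residuals are used and $D=1$. In every other case it lacks this property in some $2\times2$ factorial design with an inactive interaction.*

## 4. Issues in practical implementation

### 4.1. Tuning parameter selection

The difficulty is that each candidate rescales its own residuals. This is not specific to the SGEE. In the negative parts of Theorem 3(i) and (ii), we prove that $w(\beta^{[0]})<w(\beta^*)$. The intercept-only fit then has a smaller $W$ than any consistent estimator, with probability tending to one. A Lasso, SCAD or all-subsets search that contains this fit and is scored by (2.2) is therefore inconsistent as well.

The remedy is to use one weight matrix for all candidates, an idea already present in subset selection (Inatsu and Imori, 2018; Wu et al., 2023). Put

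$$\widetilde W(\beta)=\sum_{i=1}^n\{Y_i-\mu_i(\beta)\}^TV_i(\tilde\beta)^{-1}\{Y_i-\mu_i(\beta)\}. \tag{4.1}$$

On the SGEE path the criterion must also choose the right amount of shrinkage, and (4.1) does so.

**Theorem 4.** *Assume (C1)–(C4), $c_n\to\infty$ and $c_n=o(n)$. If $\widetilde W$ replaces $W$ in (2.2), both searches have the oracle property.*

If $\nu$ is constant, then $\widetilde W=W$. Under these conditions the original criterion is thus valid for linear models.

### 4.2. Iterative algorithm

Li et al. (2013) alternate between estimating the correlation at the current fit and tuning with that correlation. This cannot remove the failure in Theorem 1(iii). Suppose that the correlation estimator converges to $R$ whenever the fit is consistent, as the usual moment estimators do. A consistent sequence of fixed points would then be selected by (2.2) with some $\hat R\to R$ in probability. Given the initial estimator $\tilde\beta$, the proof of Theorem 1 needs nothing more of $\hat R$, so this contradicts part (iii).

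## 5. Numerical studies

The numbers below are evaluations of limiting formulas, not simulation results. Consider an equally allocated two-arm trial with success probabilities $1-\mu$ and $\mu=g(\eta)>1/2$, and a correct exchangeable correlation with $\alpha\ge0$. The curve $\Gamma_F$ consists of the fitted logits $(-\zeta,\zeta)$ for $0\le\zeta\le\eta$. On it,

$$w/m_e=d(\zeta;\mu)+(D-1)\nu(\mu)G(\zeta). \tag{5.1}$$

**Example 1** (Deletion). Let $\mu=0.7$, so that the odds ratio is $5.4$. For deviance residuals,

$$\{w(\beta^{[0]})-w(\beta^*)\}/m_e\approx0.16457-0.04144\,(D-1).$$

The sign changes at $D\approx4.97$. With ten visits and $\alpha=0.5$ we have $D=5.5$, so the knot search deletes the treatment with probability tending to one.

**Example 2** (Attenuation). Under the full search with $c_n=\log n$, the estimated log odds ratio converges to $2\zeta$, where $\zeta$ minimizes (5.1). For Pearson and deviance residuals respectively,

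$$e^{2\zeta}=\frac{\mu+(D-1)\nu(\mu)}{1-\mu+(D-1)\nu(\mu)},\qquad g(\zeta)=\mu-\tfrac12(D-1)\nu(\mu)G'(\zeta).$$

As $\eta\to0$, the retained fraction $\zeta/\eta$ tends to $1/(1+D)$ and $(D^*-1)/(D^*+D-2)$ respectively. For $m=5$ these limits are as follows.

| $\alpha$ | $D$ | Pearson | Deviance |
|---|---|---|---|
| 0.3 | 2.2 | 0.31 | 0.75 |
| 0.5 | 3.0 | 0.25 | 0.64 |
| 0.7 | 3.8 | 0.21 | 0.56 |

These examples do not conflict with the simulations of Li et al. (2013), none of which has a subject-level covariate. Their clinical application has several, including the treatment.

## 6. Concluding remarks

The oracle property of the SGEE does not in general survive tuning by the penalized weighted deviance. In a binary trial the criterion can shrink or delete the treatment effect, and no choice of $c_n$ prevents this. Replacing $W$ by (4.1) needs no additional model fit and restores the property.

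We have not treated growing dimension, unequal cluster sizes, or the variant that re-estimates the correlation separately for each candidate. Theorems 1, 2 and 4 allow time-varying covariates, but the explicit thresholds are proved only under (B).

## Appendix. Proof of the theorems

Write $\bar U=U/n$. Both $\bar U$ and $W/n$ are linear in $\hat R^{-1}$, with i.i.d. averages as coefficients. By (C1) and (C2), they and their first two derivatives converge in probability, uniformly on $B$, to $u$, $w$ and the corresponding derivatives. The central limit theorem gives

$$\sqrt n\,\bar U(\beta^*)\Rightarrow N(0,\Sigma),\qquad\nabla\bar U(\beta^*)=H+O_P(n^{-1/2}),\qquad\nabla W(\beta^*)=nH\theta+O_P(\sqrt n).$$

For the first statement, note that the coefficient of each entry of $\hat R^{-1}$ is centred, by (1.1).

By (C3), there is $c_0>0$ such that, with probability tending to one, $\beta^T\bar U(\beta)>0$ on $\partial B$ and

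$$(\beta-\beta')^T\{\bar U(\beta)-\bar U(\beta')\}\ge c_0\|\beta-\beta'\|^2,\qquad\beta,\beta'\in B. \tag{A.1}$$

We work on this event. The function $u$ has the same two properties.

For $\omega\in[0,\infty]^p$ and $\omega_0=0$, let $\hat\beta[\omega]$ solve $\bar U_j+\omega_j\beta_j=0$ where $\omega_j<\infty$, and $\beta_j=0$ elsewhere. Define $\beta[\omega]$ in the same way from $u$.

**Lemma A.1.** *Both roots exist, are unique in $B$, and are continuous in $\omega$. Moreover $\sup_\omega\|\hat\beta[\omega]-\beta[\omega]\|=o_P(1)$. If $\omega$ and $\omega'$ have the same infinite entries, then $\|\hat\beta[\omega]-\hat\beta[\omega']\|\le C\|\omega-\omega'\|$ for a constant $C$, the last norm being taken over the finite entries.*

**Proof.** On the subspace of free coordinates, the vector field $(\bar U_j+\omega_j\beta_j)_j$ points outward on $\partial B$. Brouwer's theorem gives a zero, and (A.1) makes it unique. The same argument applies to $u$.

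Subtract two sets of equations and take the inner product with the difference of their roots. Since the weights are nonnegative, (A.1) gives

$$c_0\|\hat\beta[\omega]-\beta[\omega]\|\le\sup_B\|\bar U-u\|,\qquad c_0\|\hat\beta[\omega]-\hat\beta[\omega']\|\le\|\omega-\omega'\|\sup_B\|\beta\|.$$

If a weight tends to infinity, its coordinate tends to zero, because $\bar U$ and $u$ are bounded. So when the weights converge, every limit point of the roots solves the limiting equations. Uniqueness gives continuity. □

The lemma also shows that (2.2) attains its minimum, since DF is lower semicontinuous in $\tau$.

For $S\supseteq\mathcal A_0$, let $\hat\beta^S$ be the GEE fit on $S$. By (A.1), $c_0\|\hat\beta^S-\beta^*\|\le\|\bar U(\beta^*)\|=O_P(n^{-1/2})$. Taylor expansion then gives

$$(\hat\beta^S-\beta^*)_S=-H_{SS}^{-1}\bar U_S(\beta^*)+O_P(n^{-1}).$$

Thus $Z_n=\sqrt n(\tilde\beta-\beta^*)\Rightarrow Z$, and

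$$\hat\beta^S=P_S\tilde\beta+O_P(n^{-1}),\qquad W(\hat\beta^S)=W(\beta^*)+\sqrt n\,\langle P_S\theta,Z_n\rangle_H+O_P(1). \tag{A.2}$$

**Proof of Theorem 1.** With probability tending to one, the $\tau_k$ are distinct and $\tau_k=|\tilde\beta_k|$ for $k\le s$. By (C4) and the nonsingular law of $Z$, each ratio $\tau_{k+1}/\tau_k$ converges in law to a variable that is almost surely below one. Hence

$$M_n=\max_{1\le k\le p}\frac{\tau_{k+1}}{\tau_k-\tau_{k+1}}=O_P(1).$$

For $\tau\in[\tau_{k+1},\tau_k)$, the solution of (2.1) is $\hat\beta[\omega]$, where the $k$ retained covariates have weights

$$\omega_j=\frac1{n\{(|\tilde\beta_j|/\tau)^{1+\gamma}-1\}}\le\frac{\tau}{n(|\tilde\beta_j|-\tau)}.$$

Uniformly in $\gamma$, all these weights except that of the lowest-ranked covariate are at most $M_n/n$. The remaining weight is at most $M_n/n$ at the knot $\tau_{k+1}$, and it increases continuously to infinity as $\tau\uparrow\tau_k$. Since $\sup_B\|\nabla W\|=O_P(n)$, Lemma A.1 gives the following fact, uniformly over the candidates.

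(A.3) *Replacing weights that are at most $M_n/n$ by zero changes the estimator by $O_P(n^{-1})$ and $W$ by $O_P(1)$.*

After all retained weights but the last are set to zero, the population root is $\beta(k,\omega_k)$ if $1\le k\le s$, and it is $\beta^*$ if $k>s$. For $\tau\ge\tau_1$ it is $\beta^{[0]}$. Lemma A.1 now shows that every candidate is uniformly within $o_P(1)$ of $\Gamma$. It also shows that every point of $\Gamma$ is uniformly within $o_P(1)$ of a candidate with $\mathrm{DF}\le s$. This proves (i). Part (ii) follows from the uniform convergence of $W/n$ and the compactness of $\Gamma$.

For (iii), choose $\varepsilon<|\beta_s^*|$ so small that the infimum of $w$ over $\|\beta-\beta^*\|\le\varepsilon$ exceeds $\min_\Gamma w$. Every candidate in this ball has $\mathrm{DF}\ge s$. With probability tending to one, some candidate with $\mathrm{DF}\le s$ has a smaller $W$ than all of them, so none of them is selected. Finally, knot candidates with $\mathrm{DF}\ge s$ converge to $\beta^*$, so the knot search selects $\mathrm{DF}<s$. □

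**Proof of Theorem 2.** Differentiate (3.1) with $k=s$ at $\omega=0$. On the coordinates $\mathcal A_0$, the derivative of the root is $-\beta_s^*H_{\mathcal A_0\mathcal A_0}^{-1}e_s$, where $e_s$ is the unit vector for $\beta_s$. Therefore

$$\frac{d}{d\omega}w\{\beta(s,\omega)\}\Big|_{\omega=0}=-\kappa. \tag{A.4}$$

Part (i) follows from Theorem 1(iii).

Next consider two knots with supports $\mathcal A_0\subseteq S\subsetneq S'$. By (A.2) and (A.3), their criteria differ by

$$\sqrt n\,\langle(P_{S'}-P_S)\theta,Z_n\rangle_H+c_n(|S'|-|S|)+O_P(1). \tag{A.5}$$

Take $S=\mathcal A_0$ and let $S'$ be the full model. If $\theta_j\ne0$ for some $j>s$, the linear form in (A.5) is nonzero. Then (A.5) is negative with probability tending to $1/2$, which proves (iii).

Under the assumptions of (ii), $\hat\beta$ is consistent by Theorem 1, so it retains $\mathcal A_0$. If the linear form in (A.5) is nonzero, it determines the sign with probability tending to one. If it is identically zero, the smaller model wins because $c_n\to\infty$. In both cases the absolute difference tends to infinity in probability.

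Hence the best knot containing $\mathcal A_0$ has $K(Z_n)$ inactive covariates, and it beats the knots of the other such models by a diverging margin. The map $K$ is locally constant outside finitely many hyperplanes, so $K(Z_n)\Rightarrow K(Z)$. If $\theta$ is supported on $\mathcal A_0$, then $K\equiv0$, and (A.3) gives the oracle property. Otherwise, comparison with the full model gives $P(K=0)\le1/2$. Equality holds if the full model is the only competitor. This proves (ii) for the knot search.

For the full search, we show that the selected support is that of the best knot. By (A.3), we may set all retained weights but the last to zero. Call the last weight $\omega$, and let $C_k$ be the smallest criterion among knots with $\mathrm{DF}=k$.

Suppose first that the selected candidate has $\mathrm{DF}=s$. Consistency and $\omega\beta_s=-\bar U_s(\beta)$ imply $\omega=o_P(1)$. The sample version of (A.4), applied on $[0,\omega]$, shows that its criterion is

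$$C_s+n\omega\{-\kappa+o_P(1)\}+O_P(1).$$

Since $\kappa<0$, optimality forces $n\omega=O_P(1)$ and makes knot $s$ the best knot. Lemma A.1 then gives $\hat\beta-\hat\beta^{\rm or}=O_P(n^{-1})$.

Suppose next that the selected candidate $\beta'$ has $\mathrm{DF}=k>s$. Write its support as $S'=S\cup\{j\}$, where $j$ has the lowest rank. By (A.1), $\beta'_j(\beta'_j-\hat\beta_j^{S'})\le0$, so $\beta_j'=\rho\hat\beta_j^{S'}$ for some $\rho\in[0,1]$. Put $\check\beta=\rho\hat\beta^{S'}+(1-\rho)\hat\beta^S$.

The function $\bar U_S$ vanishes at $\hat\beta^S$ and $\hat\beta^{S'}$, which are $O_P(n^{-1/2})$ apart. Hence $\bar U_S(\check\beta)=O_P(n^{-1})$. Since $\bar U_S(\beta')=0$ and $\beta'-\check\beta$ is supported on $S$, (A.1) gives $\beta'-\check\beta=O_P(n^{-1})$. As $\sup_B\|\nabla^2W\|=O_P(n)$, the criterion of $\beta'$ is

$$\rho C_k+(1-\rho)(C_{k-1}+c_n)+O_P(1).$$

This exceeds the criterion of the best knot by a diverging amount unless that knot is $k$. □

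In the next two lemmas, $G$ is the function (3.4). Put $L=2\log2$ and $k_0=1-1/L=0.2786\ldots$, so that $D^*=1+1/k_0$. The series comparison below is in the spirit of Topsøe's (2001) bounds for the binary entropy.

**Lemma A.2.** *$G$ is even, $G''(0)=2k_0$, and $0<G''(\eta)<2k_0$ for $\eta\ne0$. Also $|G'|\le2$.*

**Proof.** Evenness is clear. Put $\mu=g(\eta)$, $\bar\mu=1-\mu$, and

$$a=\sqrt{-2\log\mu},\qquad b=\sqrt{-2\log\bar\mu},\qquad\Pi=ab,\qquad Q=\mu a^2+\bar\mu b^2.$$

Then $G=(a+b)^2$, $a'=-\bar\mu/a$ and $b'=\mu/b$. A second differentiation gives

$$\tfrac12G''=\frac{\mu\bar\mu G}{\Pi}-\frac{Q^2}{\Pi^3}. \tag{A.6}$$

At zero, $G=4L$ and $\Pi=Q=L$, so $G''(0)=2k_0$.

*Lower bound.* Suppose that $G''$ has a smallest positive zero. There $G\ge4L>16/3$, and (A.6) gives $G=z+2+1/z$, where

$$z=\frac{\bar\mu b^2}{\mu a^2}=\frac{\int_0^1\mu^v\,dv}{\int_0^1\bar\mu^v\,dv}.$$

Since $\mu>1/2$, the integral form shows that $1\le z\le b^2/(2\mu)$. From $G>16/3$ we get $z>3$. The function $b^2/(2\mu)=-\log(1-\mu)/\mu$ is increasing and is below 3 at $\mu=0.9$, so $\mu>0.9$. Then $G>b^2>1.8z>z+2+1/z$, a contradiction.

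Thus $G$ is strictly convex. Since $G(\eta)/|\eta|\to2$ as $|\eta|\to\infty$, we also have $|G'|\le2$.

*Upper bound.* We have $Q-\mu\bar\mu G=(\mu a-\bar\mu b)^2\ge0$. With $\chi=Q/\Pi^2$, (A.6) therefore gives

$$\tfrac12G''\le\Pi\,\chi(1-\chi). \tag{A.7}$$

Let $x=2\mu-1\ne0$, and put

$$I_k=\sum_{j=1}^{2k-1}\frac{(-1)^{j-1}}j-\log2=\int_0^1\frac{v^{2k-1}}{1+v}\,dv.$$

Multiplying the series of $\log(1\pm x)$ gives

$$L-Q=\sum_{k\ge1}\frac{x^{2k}}{k(2k-1)},\qquad L^2-\Pi^2=4\sum_{k\ge1}\frac{I_k}k\,x^{2k}.$$

In particular $t=\Pi^2/L^2\in(0,1)$. We have $I_1=1-\log2$, and for $k\ge2$,

$$(2k-1)I_k\ge\frac{2k-1}{4k}\ge\frac38>I_1.$$

Comparing the two series term by term,

$$1-\frac QL\le\frac{L}{4(1-\log2)}(1-t)\le1.13\,(1-t).$$

With $\chi_0=1/L>1/2$, this says that $\chi_0-\chi\le0.13\,\chi_0(1-t)/t$. The tangent to $\chi(1-\chi)$ at $\chi_0$ then gives

$$\chi(1-\chi)\le\chi_0(1-\chi_0)+(2\chi_0-1)(\chi_0-\chi)\le\chi_0(1-\chi_0)\Big(1+\frac{1-t}{4t}\Big),$$

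because $0.13(2-L)/(L-1)<1/4$. Note that $L\chi_0(1-\chi_0)=k_0$. For $t\ge1/2$, (A.7) yields $\frac12G''\le k_0\sqrt t\,(3-t)/2<k_0$. For $t<1/2$, it yields $\frac12G''\le L\sqrt t/4<1/4<k_0$. □

**Lemma A.3.** *Let $\mu=g(\eta)$ and $q=g(\xi)$ be distinct. Let $\mathrm{KL}(\mu,q)$ be the Kullback–Leibler divergence of Bernoulli$(\mu)$ from Bernoulli$(q)$, and put*

$$F(\mu,q)=\nu(\mu)\{G(\eta)-G(\xi)\}-G'(\xi)(\mu-q).$$

*Then $-2\,\mathrm{KL}(\mu,q)<F(\mu,q)<2k_0\,\mathrm{KL}(\mu,q)$.*

**Proof.** We have $\mathrm{KL}(\mu,q)=\int_\xi^\eta\{\mu-g(\zeta)\}\,d\zeta$, and the integrand has the sign of $\eta-\xi$. Since $g'=\nu\circ g$, integration by parts gives

$$F=\int_\xi^\eta\{\mu-g(\zeta)\}G''(\zeta)\,d\zeta+\int_\xi^\eta\{\nu(\mu)-\nu(g(\zeta))\}G'(\zeta)\,d\zeta.$$

The first integral is below $2k_0\mathrm{KL}$ by Lemma A.2. The second integrand is odd, so its limits may be replaced by $|\xi|$ and $|\eta|$. On $[0,\infty)$, $G'\ge0$ and $\nu\circ g$ is decreasing. The second integral is therefore nonpositive, whichever limit is larger. This proves the upper bound.

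For the lower bound, use $\nu(\mu)-\nu(g)=(\mu-g)(1-\mu-g)$ to write

$$F+2\,\mathrm{KL}=\int_\xi^\eta(\mu-g)\{G''+(1-\mu-g)G'+2\}\,d\zeta.$$

The expression in braces is positive by Lemma A.2. □

**Proof of Theorem 3.** Under (B), condition (C1) is immediate. Also $u(\beta)=m_eE[x\{g(x^T\beta)-\mu^*\}]$ is a gradient with positive definite Jacobian, so (C3) holds.

We first compute $\theta$ in a saturated model with cell probabilities $\pi_j$. Use the cell logits $\eta_j$ as coordinates. The matrix $H$ is then diagonal, with entries $m_e\pi_j\nu(\mu_j^*)$. By (3.3), the component of $\theta$ in cell $j$ is $\vartheta(\eta_j^*)$, where

$$\vartheta(\eta)=2D\sinh\eta\quad\text{(Pearson)},\qquad\vartheta(\eta)=(D-1)G'(\eta)\quad\text{(deviance)}. \tag{A.8}$$

Under a linear change of coordinates, $\theta$ transforms as $\beta$ does. So in a one-way layout,

$$\theta_j=\vartheta(\beta_0^*+\beta_j^*)-\vartheta(\beta_0^*),\qquad j\ge1.$$

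This vanishes for $j>s$, and hence $\kappa=\beta_s^*\theta_s$. In the cases listed in (iii), $\vartheta$ is strictly increasing, so $\kappa>0$. Theorem 2(i) proves (iii).

In any design, $\beta^{[0]}$ fits the constant $q=E\mu^*$. For Pearson residuals, (3.3) gives

$$w(\beta^{[0]})-w(\beta^*)=-m_e(D-1)\operatorname{Var}(\mu^*)/\nu(q).$$

The variance is positive by (C4) and the nonsingularity of $Exx^T$. Theorem 1(iii) gives the first assertion of (i).

Now take a one-way layout and $k<s$. The vector $\beta^{[k]}$ fits groups $1,\dots,k$ exactly. It pools the remaining groups, a set $J$, at the value $q$ that satisfies $\sum_J\pi_j(\mu_j^*-q)=0$. The means in $J$ are not all equal. For Pearson residuals,

$$w(\beta^{[k]})-w(\beta^*)=m_e(1-D)\sum_{j\in J}\pi_j(\mu_j^*-q)^2/\nu(q),$$

which is positive for $D<1$. For deviance residuals, the linear terms of $F$ sum to zero over $J$, and so

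$$w(\beta^{[k]})-w(\beta^*)=m_e\sum_{j\in J}\pi_j\{2\,\mathrm{KL}(\mu_j^*,q)-(D-1)F(\mu_j^*,q)\}. \tag{A.9}$$

If $0<D\le1+1/k_0=D^*$, Lemma A.3 makes every term with $\mu_j^*\ne q$ positive, and the other terms vanish. In both cases $\beta^*$ is the only minimizer on $\Gamma_K$. Since $\theta_j=0$ for $j>s$, Theorem 2(ii) gives the oracle assertions in (i) and (ii).

For sharpness, take two equally likely arms with logits $-\eta$ and $\eta$. Then $q=1/2$, and as $\eta\to0$ the right side of (A.9) is

$$\tfrac14m_e\eta^2\{1-k_0(D-1)+o(1)\}.$$

If $D>D^*$, this is negative for every sufficiently small fixed $\eta>0$. By continuity it stays negative for nearby success probabilities and allocations. Theorem 1(iii) completes the proof. □

**Proof of Corollary 1.** With deviance residuals and $D=1$, (3.3) is a positive multiple of the expected Bernoulli deviance. It is uniquely minimized at $\beta^*$, and $\theta=0$, so Theorem 2(ii) applies.

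In every other case, the function $\vartheta$ in (A.8) is not affine. For deviance residuals this follows from Lemma A.2. Take two independent binary factors, and let their product be a third, inactive covariate. This model is saturated, so

$$\theta_3=\int_0^{\beta_1^*}\!\!\int_0^{\beta_2^*}\vartheta''(\beta_0^*+v_1+v_2)\,dv_2\,dv_1.$$

Choose $\beta_0^*$ with $\vartheta''(\beta_0^*)\ne0$, and choose $\beta_1^*>\beta_2^*>0$ small. Then $\theta_3\ne0$, and Theorem 2(iii) applies. □

**Proof of Theorem 4.** Let $V^*$ be $V_i(\beta^*)$ with $R$ in place of $\hat R$. Uniformly on $B$, $\widetilde W/n$ converges in probability to a constant plus

$$E\big[\{\mu_i(\beta)-\mu_i(\beta^*)\}^T(V^*)^{-1}\{\mu_i(\beta)-\mu_i(\beta^*)\}\big].$$

If this expectation vanishes, then $u(\beta)=0$, and so $\beta=\beta^*$. By Theorem 1(i) and $c_n=o(n)$, the selected $\hat\beta$ is consistent. In particular it retains $\mathcal A_0$.

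We have $\nabla\widetilde W(\tilde\beta)=2U(\tilde\beta)=0$. Also $n^{-1}\nabla^2\widetilde W\to2H$ in probability, uniformly on shrinking neighbourhoods of $\beta^*$. Hence every consistent estimator $\beta'$ satisfies

$$\widetilde W(\beta')-\widetilde W(\tilde\beta)=n\|\beta'-\tilde\beta\|_H^2\{1+o_P(1)\}. \tag{A.10}$$

By (A.2) and (A.3), a knot with support $\mathcal A_0$ equals $P_{\mathcal A_0}\tilde\beta+O_P(n^{-1})$. For this knot, (A.10) is $O_P(1)$. For $\hat\beta$, it is nonnegative with probability tending to one. Since $c_n\to\infty$, the support of $\hat\beta$ is $\mathcal A_0$ with probability tending to one.

Comparing $\hat\beta$ with the same knot now gives

$$n\|\hat\beta-\tilde\beta\|_H^2\le n\|P_{\mathcal A_0}\tilde\beta-\tilde\beta\|_H^2+o_P(1).$$

By Pythagoras' theorem, $\hat\beta-P_{\mathcal A_0}\tilde\beta=o_P(n^{-1/2})$. The result follows from (A.2). □
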